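\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Rad}{\mathcal R}
\newcommand{\Hm}{\mathcal H^1}
\newcommand{\U}{\mathcal U}
\newcommand{\dist}{\operatorname{dist}}

\title{Linear convergence of Potts regularization for incomplete measurements -- one visible direction suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In limited-angle, interior and limited-view photoacoustic tomography, many edges of the object are microlocally invisible, and inversion is severely ill-posed. The piecewise constant Mumford-Shah model, or Potts model, is often applied to such data, but its regularization theory gives convergence without a rate. We prove that in the plane the $L^1$ error of Potts regularization is linear in the noise level, which is the best order possible even for complete data. The measurement operator only has to be injective and to see one direction at each point, with a loss of at most half a derivative. The true image may have curved edges, corners and junctions. The gray values and the number and shapes of the segments are unknown. Among junctions without cusps, exactly one type obstructs the underlying stability estimate, and we identify it.
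\end{abstract}

\noindent{\it Keywords:} Potts model, joint reconstruction and segmentation, convergence rates, Lipschitz stability, invisible singularities, Radon transform, photoacoustics.

\smallskip
\noindent{\it AMS subject classifications:} 65J20, 44A12, 49Q20, 35R30, 94A08.

\section{Introduction}

Tomographic data are often incomplete. In electron tomography the object is seen from a limited range of angles. In region-of-interest CT only the rays through a small part of it are measured. In photoacoustics the detectors may cover only a short piece of the boundary. Edges whose normal direction is not probed are called invisible \cite{Q}. Their presence rules out H\"older stability between Sobolev norms \cite{KRS}.

Many objects consist of a few homogeneous parts. For these it is natural to reconstruct and segment in one step, by minimizing the Potts functional
\begin{equation}\label{potts}
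P_\gamma(u)=\|Au-f\|_2^2+\gamma J(u).
\end{equation}
Here $A$ is the measurement operator, $f$ is the data, and $J(u)=\|\nabla u\|_0$ is the length of the jump set of the piecewise constant image $u$. The model has been applied to limited data in \cite{Kl,SWFU}. Kiefer, Storath and Weinmann \cite{KSW} minimize a discretization of \eqref{potts} for general $A$ by splitting $J$ into jump counts along lines. They analyze convergence to local minimizers, and they name the regularizing property of the model as an important topic. We study how close an image of low Potts energy is to the true one.

\paragraph{Existing results on Potts regularization and on stability for incomplete data.}
Ramlau and Ring \cite{RR}, Klann and Ramlau \cite{KR}, and Jiang, Maass and Page \cite{JMP} show that Mumford-Shah type reconstructions converge as the noise tends to zero. These results are qualitative. For total variation regularization, De Castro, Duval and Petit \cite{DDP} prove stable recovery of shapes under a non-degenerate source condition. Lipschitz stability for severely ill-posed problems is known for finite-dimensional families of unknowns \cite{AV,AAS}. Wang and Zhong \cite{WZ} obtain a limited-angle estimate that includes invisible singularities on a restricted class of functions. For piecewise constant images, interior data give uniqueness \cite{YW,KQR}, and Lebovici \cite{L} estimates the gray values on a tiling by derivatives of the data. We know of no published linear rate for \eqref{potts} when edges are invisible. The competitors in \eqref{potts} form an infinite-dimensional class with no prescribed topology and no edge regularity.

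\paragraph{Contributions.}
We make three contributions. \emph{(i)} We prove a Lipschitz stability estimate and a linear convergence rate for the Potts model. \emph{(ii)} We determine the junctions at which the estimate can fail. \emph{(iii)} We verify the hypotheses for several imaging problems.

Concerning \emph{(i)}, noise of size $\delta$ leads to an $L^1$ error $O(\delta)$ when $\gamma=\delta^{4/3}$. No source condition is needed. The visible direction at an edge point need not be related to the normal of the edge.

Concerning \emph{(ii)}, the exception is a crossing of two edges that keep their jumps through the crossing, with jumps of equal size. Such a crossing can be opened into a hyperbola almost without changing the data. We also show that the loss of half a derivative cannot be increased.

Concerning \emph{(iii)}, we treat arbitrarily small angular ranges, exterior and interior data, and photoacoustics with variable sound speed and an arbitrarily short detector arc.

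The proof starts from the directional viewpoint of \cite{KSW}. If $u$ is close to the true image and has little extra jump length, then on most lines the two have matching jumps. The error along an edge then has essentially one sign on each such line, so it cannot cancel in a line integral. We also use three known ideas. Rescaling at an extremal ball follows Simon \cite{Si}. Moments along lines are a standard tool for local Radon data \cite{AB}. Our classification of invisible perturbations is in the spirit of the converse of Abel's theorem \cite{G}.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} describes the images and the operators. Section~\ref{sec:analysis} states and proves the results. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:concl} concludes.

\section{The Potts model for incomplete measurements}\label{sec:model}

\subsection{Piecewise constant images and jumps along lines}

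A bounded function $u:\R^2\to\R$ is \emph{piecewise constant} if it lies in $SBV_{\rm loc}$, its approximate gradient vanishes, and its jump set $S_u$ has locally finite length. We put $J(u)=\Hm(S_u)$. We fix a compact set $K\subset\R^2$ and a bound $M>0$, and minimize \eqref{potts} over
\[
\U=\{u\text{ piecewise constant}:\ |u|\le M,\ u=0\text{ outside }K\}.
\]
A line $\ell$ is described by its direction $\theta\in[0,\pi)$ and its offset $q$, and $d\ell=d\theta\,dq$. We identify $\theta$ with its unit vector. We use the following facts from \cite[Theorems 3.108, 4.23 and 4.25]{AFP}.
\begin{itemize}
\item[(P1)] On almost every line, the precise representative $\bar u$ is locally constant except for jumps at the locally finite set $\ell\cap S_u$. We write $N_u(\ell)$ for the number of jumps. By Crofton's formula, $\Hm(S_u\cap O)=\frac12\int\#(\ell\cap S_u\cap O)\,d\ell$ for open sets $O$.
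\item[(P2)] Outside a null set, $u$ takes countably many values. A uniformly bounded sequence with locally bounded jump length has a subsequence converging in $L^1_{\rm loc}$ to a piecewise constant function. The jump length is lower semicontinuous.
\end{itemize}
The relative isoperimetric inequality, applied to the level sets above and below a median, gives a third fact.
\begin{itemize}
\item[(P3)] On any disc $D$, the function $u$ is constant outside a set of area at most $C\,\Hm(S_u\cap D)^2$.
\end{itemize}

We measure errors in the Morrey norm
\[
[\nu]=\sup_{z\in\R^2,\ \rho>0}\rho^{-1/2}\,|\nu|(B(z,\rho)),
\]
where $\nu$ is a signed measure or a function. If $w$ is supported in $K$, then $\|w\|_1\le C[w]$. Let $\Rad w(\ell)=\int_\ell w$ be the Radon transform. For integrable $w$ with $|w|\le2M$,
\begin{equation}\label{elem}
[w]\le C\|w\|_1^{3/4},\qquad
\|\Rad w\|_2^2=\iint\frac{w(z)w(z')}{|z-z'|}\,dz\,dz'\le C\|w\|_1^{3/2}.
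\end{equation}
The first bound follows from $|w|(B(z,\rho))\le\min\{\|w\|_1,2M\pi\rho^2\}$. For the second, split the inner integral at $|z-z'|=\|w\|_1^{1/2}$.

\subsection{Regular images and balanced crossings}

\begin{definition}
An image $u^*\in\U$ is \emph{regular} if there is a finite union $\Gamma$ of compact embedded $C^2$ arcs with the following properties. The arcs meet only at their endpoints, called vertices. At each vertex they leave in pairwise distinct directions. The image is constant on each component of $\R^2\setminus\Gamma$ and has a nonzero jump across each arc.
\end{definition}

We write $Z$ for the set of vertices and $\Delta>0$ for the smallest absolute jump.

\begin{definition}
A vertex is a \emph{balanced crossing} if four of its arcs leave in directions $e,-e,e',-e'$, and there are a number $c$ and a direction transversal to $e$ and $e'$ such that $u^*$ jumps by $c$ across each of the four arcs in this direction.
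\end{definition}

The sum of the indicator functions of two discs with crossing boundaries has two balanced crossings. Corners, triple junctions and checkerboard vertices are not balanced. Neither is the overlap of two objects whose densities differ in absolute value.

\subsection{Measurement operators}

Let $Y$ be a manifold with a smooth positive density. Let $A$ be a linear, sequentially continuous map from the distributions supported in $K$ to the distributions on $Y$. The data space is $L^2(Y)$, and $\|Aw\|_2=\infty$ if $Aw\notin L^2(Y)$. We make two assumptions.
\begin{itemize}
\item[(V)] \emph{Visibility.} There is an open conic set $\Lambda\subset\R^2\times(\R^2\setminus0)$ whose projection to $\R^2$ contains $K$, such that $Aw\in L^2(Y)$ implies that $w$ is microlocally in $H^{-1/2}$ on $\Lambda$.
\item[(U)] \emph{Uniqueness.} Let $\nu$ be supported in $K$ and be the sum of a finite measure on $\Gamma$ and a bounded function with countably many values. Then $A\nu=0$ implies $\nu=0$.
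\end{itemize}
The cones in (V) may be arbitrarily narrow. Condition (U) holds whenever $A$ is injective.

\begin{lemma}\label{lem:cone}
Assume (V). For each $p\in K$ there are a cutoff $\psi\in C_c^\infty(\R^2;[0,1])$, equal to $1$ near $p$, and a nonempty open cone $V$ such that
\[
\int_V\frac{|\widehat{\psi w}(\xi)|^2}{1+|\xi|}\,d\xi\le C\big(\|Aw\|_2^2+\|w\|_{H^{-2}}^2\big)
\]
for all $w\in H^{-2}$ supported in $K$.
\end{lemma}

\begin{proof}
Choose $\psi$ and $V$ with $\operatorname{supp}\psi\times(\overline V\setminus0)\subset\Lambda$. The $w$ for which the right-hand side is finite form a Banach space. By (V), the map $w\mapsto(1+|\xi|)^{-1/2}\widehat{\psi w}$ takes this space into $L^2(V)$. Its graph is closed, so it is bounded.
\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Analytic results}

Constants may depend on $u^*$, $A$, $K$ and $M$. They do not depend on $u$, $f$, $\delta$ or $\gamma$.

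\begin{theorem}\label{thm:stab}
Let $u^*$ be a regular image without balanced crossings, and let $A$ satisfy (V) and (U). Then, for all $u\in\U$,
\begin{equation}\label{stab}
[u-u^*]\le C\Big(\|A(u-u^*)\|_2+\big(J(u)-J(u^*)\big)_+^{3/2}\Big).
\end{equation}
In particular, $\|u-u^*\|_1\le C\|A(u-u^*)\|_2$ whenever $J(u)\le J(u^*)$.
\end{theorem}

We prove this in Section~\ref{sec:stab}. It yields the following rate, derived in Section~\ref{sec:rate}.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:stab}, let $\|Au^*-f\|_2\le\delta$ and $\gamma>0$. Then $P_\gamma$ has a minimizer in $\U$. Every minimizer, and more generally every $u\in\U$ with $P_\gamma(u)\le P_\gamma(u^*)+\delta^2$, satisfies
\[
[u-u^*]\le C\big(\gamma^{3/4}+\delta^3\gamma^{-3/2}\big).
\]
For $\gamma=\delta^{4/3}$ we have
\[
\|u-u^*\|_1\le C\delta,\qquad |J(u)-J(u^*)|\le C\delta^{2/3}.
\]
\end{theorem}

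Hence the set where $u$ is wrong by $\Delta/2$ or more has area $O(\delta)$, along visible and invisible edges alike. No method has a better worst-case order, because $u^*$ and $(1-c\delta)u^*$ can produce the same noisy data when $c$ is small.

The next theorem, proved in Section~\ref{sec:sharp}, shows that the condition on the junctions and the exponent $1/2$ in (V) are sharp.

\begin{theorem}\label{thm:sharp}
Let $u^*$ be regular, with $\Gamma$ in the interior of $K$ and $M\ge3\|u^*\|_\infty$.
\begin{enumerate}
\item[i.] If $u^*$ has a balanced crossing, then \eqref{stab} fails for some limited-angle Radon transform $A$. If the four arcs are straight near the crossing, then for every small $\delta$ there is $u\in\U$ with
\[
J(u)\le J(u^*),\qquad\|A(u-u^*)\|_2\le\delta,\qquad\|u-u^*\|_1\ge C^{-1}\delta\log(1/\delta).
\]
\item[ii.] Suppose that $\|Aw\|_2\le C\|w\|_{H^{-s}}$ for some $s>1/2$ and all $w$ supported near some point of $\Gamma\setminus Z$. Then \eqref{stab} fails.
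\end{enumerate}
\end{theorem}

In this setting, therefore, \eqref{stab} holds for all operators satisfying (V) and (U) if and only if $u^*$ has no balanced crossing.

\subsection{Estimates on the number of jumps along lines}\label{sec:lines}

Fix a point $p\in\R^2$ and put $d(z)=\min\{1,\dist(z,Z\cup\{p\})\}$. Since $\Gamma$ has no cusps, there is $\kappa_0\in(0,1)$, depending only on $\Gamma$, with the following property. For $z\in\Gamma\setminus Z$, the part of $\Gamma$ within distance $\kappa_0\min\{1,\dist(z,Z)\}$ of $z$ is a single graph over the tangent at $z$, with second derivative bounded by $1/\kappa_0$.

Let $0<\kappa\le\kappa_0/8$. Almost every line avoids $Z\cup\{p\}$ and meets $\Gamma$ transversally in finitely many points. If the line has direction $\theta$ and meets $\Gamma$ at $z$ at an angle $\alpha\in(0,\pi/2]$, we call
\[
I=\{z+t\theta:|t|<\lambda\},\qquad\lambda=\kappa\,d(z)\sin\alpha,
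\]
the \emph{window} at $z$. We write $2I$ and $4I$ for its dilates about $z$. The point $z+t\theta$ has distance $|t|\sin\alpha$ from the tangent, while the graph over $x$ has distance at most $x^2/(2\kappa_0)$. Comparing the two gives:
\begin{itemize}
\item[(W)] The interval $4I$ meets $\Gamma$ only at $z$, so the doubled windows on a line are disjoint. The points of $2I\setminus I$ have distance at least $\frac13\lambda\sin\alpha$ from $\Gamma$.
\end{itemize}

For $u\in\U$, let $U(\ell)$ be the number of windows on $\ell$ that contain no jump of $u$. Put
\[
X(\ell)=N_u(\ell)-N_{u^*}(\ell)+U(\ell)\ge0.
\]
Thus $X$ counts the jumps that remain after one jump is removed from each window that has one. A line is \emph{good} if $U(\ell)=X(\ell)=0$. On a good line, $u$ has one jump in each window and no others.

\begin{lemma}\label{lem:count}
Let $u\in\U$, $w=u-u^*$ and $r=[w]^{2/3}$. Then $\int U\,d\ell\le C_\kappa r$, uniformly in $p$. Consequently,
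\begin{equation}\label{deficit}
J(u^*)-J(u)\le Cr.
\end{equation}
If $J(u)\le J(u^*)+r$, then
\begin{equation}\label{bad}
\int(U+X)\,d\ell\le C_\kappa r.
\end{equation}
\end{lemma}

\begin{proof}
Group the windows according to $d(z)\in(s/2,s]$ and $\sin\alpha\in(\tau/2,\tau]$, where $s,\tau\in\{1,\frac12,\frac14,\dots\}$. Let $U_{s,\tau}$ be the contribution of one group to $\int U\,d\ell$. In the variables $(z,\theta)$ the measure on lines is $\sin\alpha\,d\Hm(z)\,d\theta$. Hence $U_{s,\tau}\le Cs\tau^2$.

On a window without a jump, $u$ is constant, so $\int_I|w|\ge\Delta\lambda\ge\Delta\kappa s\tau/4$. By Fubini's theorem,
\[
U_{s,\tau}\le\frac{C_\kappa}{s\tau}\int|w(\zeta)|\,m(\zeta)\,d\zeta,
\]
where $m(\zeta)$ is the measure of the directions of those windows of the group that contain $\zeta$. The centers of these windows are within $2\kappa s\tau$ of each other. They therefore lie on one graph, and their tangents differ by at most $C\tau$. This gives $m\le C\tau$.

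For $s<1$, the function $m$ vanishes outside the discs of radius $2s$ around $Z\cup\{p\}$. For $s=1$ we use $\|w\|_1\le C[w]$. In both cases the mass of $w$ on $\{m>0\}$ is at most $Cr^{3/2}s^{1/2}$. Altogether,
\[
U_{s,\tau}\le C_\kappa\min\{s\tau^2,\ r^{3/2}s^{-1/2}\}.
\]
For $s\le r$ we sum the first bound. For $s>r$ we use $\min\{a,b\}\le a^{1/6}b^{5/6}$ and sum $r\,\tau^{1/3}(r/s)^{1/4}$. Both sums are $O(r)$.

Finally, Crofton's formula gives $0\le\int X\,d\ell=2(J(u)-J(u^*))+\int U\,d\ell$. This implies \eqref{deficit} and \eqref{bad}.
\end{proof}

\subsection{Invisible perturbations of a junction}

We call a real measure $\nu$ on $\R^2$ \emph{invisible} if $[\nu]<\infty$ and $\widehat\nu$ vanishes on a nonempty open cone. Use coordinates $(x,y)$ with dual variables $(\xi,\eta)$. After a rotation we may assume that
\begin{equation}\label{spec}
\operatorname{supp}\widehat\nu\subset\{|\xi|\le a|\eta|\}
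\end{equation}
for some $a>0$. An open set of rotations is available for this purpose.

\begin{lemma}\label{lem:mom}
Let $[\nu]<\infty$, assume \eqref{spec}, and let $j\ge0$. In each of the following situations, the moment $M_j(x)=\int y^j\,\nu(x,dy)$ is a polynomial of degree less than $j$; in particular $M_0=0$.
\begin{enumerate}
\item[i.] On an open interval of $x$ over which $\operatorname{supp}\nu$ is locally bounded, in the sense of measures.
\item[ii.] Almost everywhere on $\R$, if $\nu$ is a bounded function and $\nu(x,\cdot)$ has compact support for almost every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a Schwartz function $\varphi$ with $\varphi(0)=1$ and $\operatorname{supp}\widehat\varphi\subset[-1,1]$. For $L\in\mathbb N$, let $G_L$ be the projection of the measure $y^j\varphi(y/L)\,\nu$ to the $x$-axis. Covering a vertical strip by squares of side $L$, we see that $|G_L|$ gives mass at most $C_jL^{j+1/2}$ to each interval of length $L$.

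The spectrum of $y^j\varphi(y/L)$ lies in $[-1/L,1/L]$. By \eqref{spec}, that of $G_L$ lies in $[-a/L,a/L]$. Thus $G_L=G_L*L^{-1}k(\cdot/L)$ for a fixed Schwartz function $k$. So $G_L$ is smooth, and
\[
\sup|G_L^{(j)}|\le C_jL^{-1-j}L^{j+1/2}\longrightarrow0.
\]
By Taylor's formula, $G_L$ differs from a polynomial of degree less than $j$ by a term that tends to zero locally uniformly. Now $G_L\to M_j$, as distributions in case i and almost everywhere in case ii. The claim follows.
\end{proof}

\begin{lemma}\label{lem:lin}
An invisible measure supported on finitely many rays with a common origin is zero.
\end{lemma}

\begin{proof}
Put the origin at the common point. Choose coordinates such that \eqref{spec} holds and no ray is vertical. On $x>0$ we have $\nu=\sum_{i=1}^kh_i(dx)\,\delta_{m_ix}(dy)$ with distinct slopes $m_i$. By Lemma~\ref{lem:mom}, $x^j\sum_im_i^jh_i$ is a polynomial of degree less than $j$. We solve this Vandermonde system for $j=0,\dots,k-1$. Each $h_i$ is then a linear combination of $x^{-1},\dots,x^{-(k-1)}$. Since $h_i$ has finite mass near $0$, it vanishes. The same holds for $x<0$, and $[\nu]<\infty$ excludes an atom at the origin.
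\end{proof}

A \emph{conical image} is constant on the sectors between finitely many rays with a common origin, and has a nonzero jump across each ray. Constant images and straight edges are included. The following nonlinear version of Lemma~\ref{lem:lin} is the only place where balanced crossings enter.

\begin{proposition}\label{pro:nonlin}
Let $v^*$ be a conical image whose vertex is not a balanced crossing. Let $v$ be piecewise constant with $\int(N_v-N_{v^*})_+\,d\ell<\infty$. If $w=v-v^*$ is invisible, then $w=0$.
\end{proposition}

\begin{proof}
Put the vertex at the origin. By Fubini's theorem we can choose coordinates such that \eqref{spec} holds, no ray is vertical, and the jump counts on vertical lines satisfy
\begin{equation}\label{vert}
\int(N_v(x)-N_{v^*}(x))_+\,dx<\infty.
\end{equation}
We first show that the jump set of $w$ is algebraic. We then describe it at infinity and compare its two ends.

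(1) For almost every $x$, the function $w(x,\cdot)$ has finitely many jumps, at points $b_i(x)$ and with heights $c_i(x)$. It also has compact support for almost every $x$, since otherwise $|w|(B(0,\rho))$ would grow at least linearly in $\rho$. By Lemma~\ref{lem:mom}, the power sums
\[
p_0=0,\qquad p_j(x)=\sum_ic_i(x)\,b_i(x)^j=-jM_{j-1}(x)
\]
agree almost everywhere with polynomials.

For some $k$, there are at most $k$ jumps for all $x$ in a set of positive measure. Hence all minors of order $k+1$ of the Hankel matrix $(p_{i+j})$ vanish identically. By Kronecker's theorem, the sequence $(p_j)$ satisfies a linear recurrence over the field $\C(x)$. Let $Q$ be its monic minimal polynomial, written in the variable $y$.

Then $Q\in\C[x][y]$. This is Fatou's lemma on rational series, and we recall the argument. The shifts of $(p_j)$ generate a $\C[x]$-module. Taking the first $\deg Q$ terms embeds this module in $\C[x]^{\deg Q}$, so it is finitely generated. The shift therefore satisfies a monic polynomial over $\C[x]$. Since $Q$ divides this polynomial, Gauss's lemma gives the claim.

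It follows that $\sum_jp_j(x)y^{-j-1}=\Pi/Q$ with coprime $\Pi,Q\in\C[x,y]$. For almost every $x$, the polynomials $\Pi(x,\cdot)$ and $Q(x,\cdot)$ are coprime, and
\[
\frac{\Pi(x,y)}{Q(x,y)}=\sum_i\frac{c_i(x)}{y-b_i(x)}.
\]
So the roots of $Q(x,\cdot)$ are real and simple, and they are exactly the jumps of $w(x,\cdot)$. The jump heights are the values of $\Pi/\partial_yQ$ at the roots, and by (P2) they lie in a fixed countable set. A nonconstant rational function on an irreducible curve takes each value finitely often. Hence the height is constant on each irreducible factor of $Q$. These factors can be taken monic in $y$.

(2) For large $x$, the roots of $Q$ form disjoint real algebraic branches. Each branch has constant height, and either coincides with a ray or is disjoint from all rays. Thus $N_v(x)$ is eventually constant. By \eqref{vert}, it is at most the number of rays in $x>0$.

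Let $y=mx$ be such a ray. For any algebraic branch $b$, the difference $b(x)-mx$ has a limit in $[-\infty,\infty]$. For some jump curve of $v$ this limit is $0$. Otherwise $v(x,\cdot)$ would be constant within a fixed distance of the ray for large $x$, and the mass of $w$ would grow at least linearly. By the bound on $N_v$, each ray has exactly one such curve, and $v$ has no other jump curves. We call this curve the \emph{companion} of the ray. We call the ray \emph{displaced} if its companion differs from it.

Between two consecutive pairs of a ray and its companion, $w$ is constant, because it is a partial sum of the heights. This region contains arbitrarily large discs, so the constant is zero. The branches of $Q$ at $+\infty$ are therefore as follows. A displaced ray across which $v^*$ jumps by $c$ contributes itself, with height $-c$, and its companion, with height $c$. There are no other branches. The companion of a displaced ray is not the graph of a polynomial, since $b(x)-mx$ tends to $0$ without vanishing identically. The same description holds at $-\infty$.

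(3) Suppose that a ray $y=mx$, $x>0$, with jump $c$ is displaced. Then $y-mx$ is a factor of $Q$ with height $-c$, so it is also a branch at $-\infty$. By (2), the opposite ray belongs to $v^*$ and has the same jump $c$.

The companion lies on an irreducible factor of degree at least two in $y$, because a monic factor of degree one describes a polynomial graph. A second branch of this factor at $+\infty$ is not a line. It is therefore the companion of another displaced ray, and that ray also has jump $c$. As before, its opposite ray is present and has jump $c$. We have found a balanced crossing, contrary to the assumption.

So $Q$ has no branches at $+\infty$. Hence $Q=1$ and $w=0$.
\end{proof}

\subsection{The stability estimate}\label{sec:stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Suppose that \eqref{stab} fails. Then there are $u_n\in\U$ such that $w_n=u_n-u^*$ and $r_n=[w_n]^{2/3}>0$ satisfy
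\begin{equation}\label{contra}
\|Aw_n\|_2=o(r_n^{3/2}),\qquad J(u_n)\le J(u^*)+r_n.
\end{equation}
We pass to subsequences without relabeling. The $r_n$ are bounded by \eqref{elem}. By (P2), $w_n$ converges in $L^1$ to a function $w$ with countably many values, and $Aw=0$. By (U), $w=0$. Hence $r_n\to0$ by \eqref{elem}. We reach a contradiction in six steps.

\medskip
(1) \emph{Rescaling.} A \emph{frame} is a sequence $(p_n,\rho_n)$ of centers and scales. The \emph{fixed frame} is $(0,1)$. In a \emph{shrinking frame}, $p_n\to p\in K$ and $\rho_n\to0$. Given a frame, put
\[
v_n=u_n(p_n+\rho_n\,\cdot),\quad v_n^*=u^*(p_n+\rho_n\,\cdot),\quad
\varepsilon_n=\frac{r_n}{\rho_n},\quad\mu_n=\frac{v_n-v_n^*}{\varepsilon_n^{3/2}}.
\]
Then $[\mu_n]=1$. So $\mu_n$ converges vaguely to a measure $\nu$ with $[\nu]\le1$.

The images $v_n^*$ converge in $L^1_{\rm loc}$ to an image $v^*$. Their edge sets $\Gamma_n$ converge locally, arc by arc in $C^1$, to its edge set $\Gamma_\infty$. In the fixed frame, $v^*=u^*$. In a shrinking frame, $v^*$ is a constant, a straight edge, or a translate of the tangent cone of $u^*$ at a vertex. It is then conical and has no balanced crossing.

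We form the windows with the additional point $p_n$ and rescale them. By \eqref{bad}, the rescaled counts satisfy
\begin{equation}\label{badn}
\int(U_n+X_n)\,d\ell\le C_\kappa\varepsilon_n.
\end{equation}
The window at $z\in\Gamma_n$ has half-length $\kappa d_n(z)\sin\alpha$, where $d_n$ is $1$-Lipschitz and $d_n(z)\le|z|$. In particular, a window meeting $B(0,L)$ has its center in $B(0,2L)$ and half-length at most $2\kappa L$. The $d_n$ converge locally uniformly to a function that is positive outside a finite set $Z_\infty$. This set contains the vertices of $\Gamma_\infty$.

\medskip
(2) \emph{If $\varepsilon_n\to0$, then off $\Gamma_\infty$ the measure $\nu$ is a locally constant function, and $\mu_n\to\nu$ in $L^1_{\rm loc}$ there.}

Let $D$ be a disc whose closure misses $\Gamma_\infty$. For small $\kappa$ and large $n$, no window meets $D$. By (P1) and \eqref{badn}, the jump length of $v_n$ in $D$ is $O(\varepsilon_n)$. By (P3), $v_n-v_n^*$ is constant on $D$ outside a set of area $O(\varepsilon_n^2)$. Thus $\mu_n$ is within $O(\varepsilon_n^{1/2})$ of a constant in $L^1(D)$. The constants converge because $\mu_n$ converges vaguely.

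\medskip
(3) \emph{The visible part tends to zero in every frame.} In the fixed frame, $\mu_n=w_n/r_n^{3/2}$ has bounded mass, and $A\nu=0$ by \eqref{contra}. Step (2) and (U) give $\nu=0$. So the Fourier transforms of $w_n/r_n^{3/2}$, and of their products with any cutoff, tend to zero pointwise and boundedly. In particular, $\|w_n\|_{H^{-2}}=o(r_n^{3/2})$.

Let $\psi,V$ be any pair from Lemma~\ref{lem:cone}. That lemma for $|\xi|\ge1$ and dominated convergence for $|\xi|\le1$ give $\int_V|\widehat{\psi w_n}|^2|\xi|^{-1}d\xi=o(r_n^3)$. In any frame, put $g_n=\psi(p_n+\rho_n\,\cdot)\,\mu_n$. A change of variables yields
\begin{equation}\label{vis}
[g_n]\le1,\qquad\int_V\frac{|\widehat{g_n}(\xi)|^2}{|\xi|}\,d\xi\to0,\qquad\|\Rad g_n\|_{L^2(\Theta\times\R)}\to0.
\end{equation}
Here $\Theta$ is an interval of directions whose normals lie in $V$. The last limit follows from the Fourier slice theorem.

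In a shrinking frame we take the pair $\psi,V$ belonging to $p$. Then $g_n=\mu_n$ on any given compact set for large $n$. The bound $[g_n]\le1$ gives $g_n\to\nu$ as tempered distributions. Hence $\widehat\nu=0$ on $V$, and $\nu$ is invisible.

\medskip
(4) \emph{Choice of the frame.} Take discs with
\[
|w_n|(B(p_n,\rho_n))\ge\tfrac12r_n^{3/2}\rho_n^{1/2}.
\]
They meet $K$. Along a subsequence, one of three cases occurs.
\begin{itemize}
\item[(a)] The ratios $\rho_n/r_n$ are bounded. We use the frame $(p_n,r_n)$, for which $\varepsilon_n=1$.
\item[(b)] $\rho_n\to0$ and $r_n/\rho_n\to0$. We use the frame $(p_n,\rho_n)$.
\item[(c)] The $\rho_n$ stay away from zero. We use the fixed frame.
\end{itemize}
In each case the mass of $\mu_n$ in some fixed disc stays away from zero. It remains to show that $\mu_n\to0$ in $L^1_{\rm loc}$.

\medskip
(5) \emph{Case (a).} On almost every line,
\[
\#(\ell\cap S_{v_n}\cap B(0,L))\le X_n(\ell)+\#(\ell\cap\Gamma_n\cap B(0,2L)).
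\]
By \eqref{badn} and (P1), the $v_n$ have locally bounded jump length. So they converge in $L^1_{\rm loc}$ to a piecewise constant $v$. Along a subsequence they also converge in $L^1_{\rm loc}$ on almost every line.

If $\ell$ avoids the vertex and is parallel to no ray, the last term above is eventually at most $N_{v^*}(\ell)$. The number of jumps on an interval is lower semicontinuous. Letting $L\to\infty$, we get $N_v\le N_{v^*}+\liminf_nX_n$. Fatou's lemma and \eqref{badn} give $\int(N_v-N_{v^*})_+\,d\ell<\infty$.

By Step (3), $v-v^*=\nu$ is invisible. Proposition~\ref{pro:nonlin} gives $v=v^*$, so $\mu_n\to0$ in $L^1_{\rm loc}$.

\medskip
(6) \emph{Cases (b) and (c).} Here $\varepsilon_n\to0$, and we claim that $\nu=0$. In case (c) this was shown in Step (3). In case (b), $\nu$ is constant on each sector by Step (2), and these constants vanish because $[\nu]\le1$. Lemma~\ref{lem:lin} then gives $\nu=0$.

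Thus $\mu_n\to0$ in $L^1_{\rm loc}$ off $\Gamma_\infty$. The mass near the finite set $Z_\infty$ is uniformly small, since $[\mu_n]=1$. It suffices to show that each $z_0\in\Gamma_\infty\setminus Z_\infty$ has a neighborhood in which the mass of $\mu_n$ tends to zero. To do so, we test \eqref{vis} against the sign of the error on the edge.

\emph{Setup.} Take $\kappa=\kappa_0/8$. In case (c), use the pair $\psi,V$ belonging to $z_0$. Shrink $\Theta$ to a compact interval that does not contain the tangent direction at $z_0$. Let $\beta\ge0$ be continuous and supported in $\Theta$, with integral one.

Put $\Gamma_n'=\Gamma_n\cap B(z_0,t)$. Let $\mathcal L_n$ be the set of lines with direction in $\Theta$ that meet $\Gamma_n'$. For small $t$ and large $n$, each such line meets $\Gamma_n'$ once, at an angle bounded below. Its window $I$ there has half-length at least some $\lambda_0>4t$. By (W), the sets $2I\setminus I$ lie in a fixed compact set $E$ disjoint from $\Gamma_\infty$. We may also assume that $g_n=\mu_n$ on $B(z_0,3t)$.

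Let $c_-$ and $c_+$ be the values of $v_n^*$ on the two sides of $\Gamma_n'$. Define
\[
\sigma_n(z)=\operatorname{sign}\big(\bar v_n(z)-\tfrac12(c_-+c_+)\big)\qquad\text{for $\Hm$-almost every }z\in\Gamma_n'.
\]
We regard $\sigma_n$ also as a function on $\mathcal L_n$, through the point of intersection. The sets $\mathcal L_n$ have bounded measure. By \eqref{vis},
\begin{equation}\label{test}
\int_{\mathcal L_n}\beta\,\sigma_n\,\Rad g_n\,d\ell\to0.
\end{equation}
Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $B(z_0,2t)$ and supported in $B(z_0,3t)$. We split $g_n=(1-\chi)g_n+\chi\mu_n$.

\emph{The far part.} The first summand contributes $\int(1-\chi)\Phi_ng_n$ to \eqref{test}, where
\[
\Phi_n(\zeta)=\int_{\Gamma_n'}\sigma_n(z)\,\beta(\theta(z,\zeta))\,\frac{|\mathbf n(z)\cdot(\zeta-z)|}{|\zeta-z|^2}\,d\Hm(z).
\]
Here $\theta(z,\zeta)$ is the direction of the line through $z$ and $\zeta$, and $\mathbf n$ is the unit normal of $\Gamma_n'$. On the support of $1-\chi$ we have $|\zeta-z|\ge t$. So the functions $(1-\chi)\Phi_n$ are equicontinuous and bounded by $C/(1+|\zeta|)$.

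Since $[g_n]\le1$, the region $|\zeta|>L$ contributes $O(L^{-1/2})$. On $|\zeta|\le L$ we use the Arzel\`a--Ascoli theorem and the vague convergence $g_n\to0$, with a continuous cutoff between the two regions. Hence the far part tends to zero, and
\begin{equation}\label{near}
\int_{\mathcal L_n}\beta\,\sigma_n\,\Rad(\chi\mu_n)\,d\ell\to0.
\end{equation}

\emph{The near part on good lines.} Let $\ell\in\mathcal L_n$ be good, and let $z$ be its point on $\Gamma_n'$. On $2I$, the function $v_n$ has exactly one jump, at a point $z'\in I$. Let $a_\pm$ be its two values there, and put $\omega=\max_\pm|a_\pm-c_\pm|$. We claim that
\begin{equation}\label{sign}
\sigma_n(z)\,(v_n-v_n^*)\ge|v_n-v_n^*|-6\omega\qquad\text{on }2I.
\end{equation}
If $\omega\ge\frac12|c_+-c_-|$, then $|v_n-v_n^*|\le3\omega$, and \eqref{sign} follows. Now let $\omega<\frac12|c_+-c_-|$. Outside the segment between $z$ and $z'$ we have $|v_n-v_n^*|\le\omega$. If $z'$ lies on the $c_+$ side of $z$, then $\bar v_n(z)=a_-$ by (P1), and $v_n-v_n^*=a_--c_+$ on the segment. Both this difference and $\sigma_n(z)$ have the sign of $c_--c_+$. The other side is symmetric. This proves \eqref{sign}.

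Moreover, $\lambda_0\omega\le\int_{2I\setminus I}|v_n-v_n^*|$, and $\ell\cap\operatorname{supp}\chi\subset I$. Therefore, on good lines,
\[
\sigma_n\,\Rad(\chi\mu_n)\ge\Rad(\chi|\mu_n|)-C\,\Rad(1_E|\mu_n|).
\]
The integral of the last term over all lines is $C\pi|\mu_n|(E)$, which tends to zero.

\emph{The near part on the other lines.} By \eqref{badn}, the lines that are not good have measure $O(\varepsilon_n)$. The function $\chi|v_n-v_n^*|$ is bounded by $2M$ and has integral $O(\varepsilon_n^{3/2})$. By the Cauchy--Schwarz inequality and \eqref{elem}, the integral of $\Rad(\chi|\mu_n|)$ over these lines is at most
\[
C\varepsilon_n^{1/2}\,\varepsilon_n^{-3/2}\,\varepsilon_n^{9/8}=C\varepsilon_n^{1/8}\to0.
\]

Together with \eqref{near}, these estimates give $\int_{\mathcal L_n}\beta\,\Rad(\chi|\mu_n|)\,d\ell\to0$. For small $t'>0$ and large $n$, every line through $B(z_0,t')$ with direction in $\Theta$ belongs to $\mathcal L_n$. The last integral is then at least $|\mu_n|(B(z_0,t'))$. So this mass tends to zero, and the proof is complete.
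\end{proof}

\subsection{Convergence rates for the Potts problem}\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
A minimizer exists by (P2), the continuity of $A$ and the weak lower semicontinuity of the norm. Let $u$ be as in the theorem, and put
\[
m=[u-u^*],\qquad a=\|Au-f\|_2,\qquad e=J(u)-J(u^*).
\]
Then $a^2+\gamma e\le2\delta^2$, so $e\le2\delta^2/\gamma$. By \eqref{deficit}, $-e\le Cm^{2/3}$, so $a\le C(\delta+\gamma^{1/2}m^{1/3})$. Theorem~\ref{thm:stab} gives
\[
m\le C\big(\delta+\gamma^{1/2}m^{1/3}+\delta^3\gamma^{-3/2}\big).
\]
By Young's inequality, the middle term is at most $m/2+C\gamma^{3/4}$, and $\delta\le\gamma^{3/4}+\delta^3\gamma^{-3/2}$. This proves the general bound. For $\gamma=\delta^{4/3}$ we obtain $m\le C\delta$, and the two bounds on $e$ give $|e|\le C\delta^{2/3}$.
\end{proof}

\subsection{Sharpness of the assumptions}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
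i. Choose affine coordinates in which the crossing is the origin, its tangents are $y=\pm x$, and $u^*$ jumps by $c$ across all four arcs as $y$ increases. Let $A$ be the Radon transform on the lines $x=q+ky$ with $|k|<1/2$. The change of coordinates affects the norms below only by bounded factors.

For $T\ge2$, let $b_T(x)=\sqrt{x^2+1}$ for $|x|\le T$. Continue the graph along its two tangents until they meet $y=|x|$, which happens at $|x|=T+\sqrt{T^2+1}$. From there on let $b_T(x)=|x|$. The function $b_T$ is convex. Put
\[
H=\{|x|<y<b_T(x)\},\qquad w_T=c\,(1_{-H}-1_H).
\]
Adding $w_T$ to the tangent cone replaces the edges $y=\pm|x|$ by $y=\pm b_T(x)$. By convexity this strictly decreases their length, also in the original coordinates.

A line cuts equal segments between a hyperbola and its asymptotes, as Apollonius showed. Indeed, the equations $y^2-(q+ky)^2=1$ and $y^2-(q+ky)^2=0$ have the same sum of roots. Hence $Aw_T=0$ for $|q|\le T/4$. On the remaining lines $|Aw_T|\le C/T$, and $Aw_T=0$ for $|q|\ge CT$. Thus
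\begin{equation}\label{ghost}
\|Aw_T\|_2\le CT^{-1/2},\qquad[w_T]\ge C^{-1},\qquad\|w_T\|_1\ge C^{-1}\log T.
\end{equation}

If the arcs are straight, take $u=u^*+w_T(\cdot/r)$, where $rT$ is a small fixed constant. Then $J(u)\le J(u^*)$, and
\[
\|A(u-u^*)\|_2\le Cr^{3/2}T^{-1/2}\le Cr^2,\qquad\|u-u^*\|_1\ge C^{-1}r^2\log(1/r).
\]
Taking $r^2$ proportional to $\delta$ proves the second claim.

In general, let $z_i(s)$ be the four arcs, parametrized by arc length, with initial directions $e_i$. Let $\beta_i$ be smooth functions on the circle with $\beta_i(e_j)=\delta_{ij}$. The map
\[
F(z)=z+\sum_i\beta_i(z/|z|)\,\big(z_i(|z|)-|z|e_i\big)
\]
takes the four rays to the arcs. The Lipschitz constant of $F-\mathrm{id}$ on $B(0,t)$ is $O(t)$. Fix $T$, put $u=u^*+w_T(F^{-1}(\cdot)/r)$, and let $r\to0$. Then $J(u)<J(u^*)$ for small $r$, and $(u-u^*)(r\,\cdot)\to w_T$ in $L^1$. The ratio $\|Aw\|_2/[w]$ is invariant under dilations. By \eqref{elem} and \eqref{ghost}, its limit for $w=u-u^*$ is at most $CT^{-1/2}$. Since $T$ is arbitrary, \eqref{stab} fails.

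ii. Near the given point, write $\Gamma$ as a graph $y=b(x)$ with jump $c$. Replace it by $y=b(x)+hg(x)$, where $g$ is smooth with small support. The length changes by $O(h)$, so the last term of \eqref{stab} is $o(h)$.

By the trace theorem, $(u-u^*)/h$ is bounded in $H^{-s'}$ for every $s'>1/2$. As $h\to0$ it converges weakly to the measure $\nu_g=-c\,g(x)\,\delta_{b(x)}(dy)\,dx$. By compactness it converges in $H^{-s}$. So \eqref{stab} would imply $\|g\|_1\le C\|\nu_g\|_{H^{-s}}$. Now take $g=g_0\sin(kx)$ with $g_0\ne0$ and let $k\to\infty$. The right-hand side tends to zero by the same compactness, while the left-hand side does not.
\end{proof}

\section{Applications}\label{sec:app}

We verify (V) and (U) for four problems. In each of them, Theorems~\ref{thm:stab} and~\ref{thm:rate} apply to every regular image without balanced crossings. For the Radon transform on an open set $Y$ of lines we use Quinto's theorem \cite{Q}: if $\Rad w\in L^2_{\rm loc}(Y)$, then $w$ is microlocally in $H^{-1/2}$ at every $(z,\xi)$ such that the line through $z$ with normal $\xi$ lies in $Y$. So (V) holds as soon as the lines of $Y$ cover $K$.

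\paragraph{Limited-angle data.}
Let $Y$ consist of all lines with direction in an open interval, however short. If $Aw=0$, then $\widehat w$ vanishes on an open cone. Since $\widehat w$ is entire, $w=0$.

\paragraph{Exterior data.}
Let $Y$ consist of the lines that avoid a closed disc disjoint from $K$. These lines cover $K$. By the support theorem \cite{H}, a compactly supported distribution with $Aw=0$ is supported in the disc. So $A$ is injective.

\paragraph{Interior data.}
Let $Y$ consist of the lines meeting an open disc $D$, however small. In general $A$ is not injective, but (U) holds by a known argument; compare \cite{YW,KQR,IM}.

If $A\nu=0$, then $\nu*|z|^{-1}=0$ in $D$, so $\nu$ is smooth there by ellipticity. On a disc $D'\subset D\setminus\Gamma$ it takes countably many values outside a null set, so it is constant. Let $g$ be a first derivative of $\nu$. The function $g*(|z|^2+t^2)^{-1/2}$ is harmonic in $(z,t)$ off $\operatorname{supp}g\times\{0\}$. It is even in $t$ and vanishes on $D'\times\{0\}$. Its Cauchy data there are zero, so it vanishes for all $t>0$. Taking Fourier transforms gives $g=0$, and hence $\nu=0$.

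The rate $O(\delta)$ therefore holds for the whole image, including the part outside $D$.

\paragraph{Limited-view photoacoustics.}
Let $K$ lie in an open disc $B$, and let $\Sigma$ be any open arc of $\partial B$. Let $c>0$ be a smooth sound speed equal to $1$ outside $B$. Define $Aw$ as the trace on $Y=(0,T)\times\Sigma$ of the solution of
\[
\partial_t^2\phi=c^2\,\nabla^2\phi,\qquad\phi(0)=w,\qquad\partial_t\phi(0)=0.
\]
Assume that $T>\max_{z\in K}\dist(z,\Sigma)$ in the metric $c^{-2}dz^2$. We use two results of Stefanov and Uhlmann \cite{SU}. First, $A$ is injective on smooth $w$ under this condition. Second, near a covector whose geodesic crosses $\Sigma$ transversally before time $T$, the corresponding half-wave part of $A$ is an elliptic Fourier integral operator of order zero. The two half-waves are separated by the sign of the time frequency, so $Aw\in L^2$ implies $w\in L^2$ microlocally at that covector.

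Injectivity extends to distributions by convolving $\phi$ in time with an even mollifier, which changes $K$ and $T$ arbitrarily little. For (V), join $z\in K$ to a point of $\Sigma$ by a shortest geodesic of length less than $T$. Geodesics are straight outside $B$, so this one crosses $\Sigma$ transversally, and so do all nearby geodesics.

\paragraph{Finitely many directions in the jump penalty.}
Following the splitting in \cite{KSW}, one may replace $J$ by
\[
J_S(u)=\frac{\pi}{2S}\sum_{s=1}^S\int N_u(\pi s/S,q)\,dq,\qquad S\ge2.
\]
The sum $\frac\pi{2S}\sum_s|\cos(\pi s/S-\varphi)|$ lies between $\frac\pi{2S}\cot\frac\pi{2S}$ and $\frac\pi{2S}/\sin\frac\pi{2S}$ for all $\varphi$. Hence $J_S=(1+O(S^{-2}))J$. Let $\delta\le1$, $\gamma=\delta^{4/3}$ and $S\ge\delta^{-1/3}$. An image whose modified energy is at most that of $u^*$ has bounded jump length, and so $P_\gamma(u)\le P_\gamma(u^*)+C\delta^2$. Theorem~\ref{thm:rate}, applied with a multiple of $\delta$, again gives an error $O(\delta)$.

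\section{Conclusion}\label{sec:concl}

We have shown that planar Potts regularization converges linearly in the noise level for every injective operator that sees one direction at each point with a loss of at most half a derivative. Invisible edges are recovered at this rate as well. Among junctions without cusps, balanced crossings are the only obstruction to the stability estimate, and the loss of half a derivative cannot be increased.

The constant comes from a compactness argument; it depends on the true image and is not explicit. At straight balanced crossings we have proved a logarithmic loss but no matching upper bound. Finally, the rate concerns images whose energy exceeds that of the true image by at most $O(\delta^2)$. Whether iterative Potts minimization reaches this level remains open.

\end{document}
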